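# The Viscosity Subdifferential of a Sum in Banach Spaces: A Proof Without Penalization

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the formula of El Haddad and Deville for the viscosity subdifferential of the sum of a lower semicontinuous function and a locally uniformly continuous function, on Banach spaces with a $\mathcal C^1$ Lipschitz bump function. A linear change of variables replaces the usual penalty function. The only tool is an elementary local smooth variational principle, which is proved in full. On the same spaces, the argument also recovers a variational principle with a linear constraint and a comparison result for Hamilton-Jacobi equations, both under uniform continuity assumptions.

## 1. Introduction

The purpose of this note is to simplify the proof of the fuzzy sum rule of E. El Haddad and R. Deville ([1], Theorem 2.1). That rule extends results of A. Ioffe [2] and M. Fabian [3], in which one summand is Lipschitz. Some assumption beyond lower semicontinuity is needed in every infinite dimensional space, as J. Vanderwerff and Q. J. Zhu showed in [4].

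The standard way to separate two summands is to minimize a small perturbation of
$$u_1(x)+u_2(y)+n\,d^2(x-y)$$
for large $n$. Here $d$ is a smooth norm or, as in [1], a substitute for one obtained from a bump by a construction of Leduc. One then has to control the minimizers, or the infima, of these penalized functions as $n$ grows. This "decoupling" method was streamlined by J. Borwein and Q. J. Zhu [5], J. Borwein and A. Ioffe [6] and M. Lassonde [7], and it is the method of the books [8], [9], [10]. The more recent extensions in [11] and [12] take a basic sum rule as their starting point.

In section 2, we prove the theorem with no penalty. We apply the smooth variational principle once, on a fixed ball, to
$$(x,h)\longmapsto u_1(x)+u_2(x+\delta h)$$
minus the test function. For small $\delta$, the centre of the ball almost minimizes this function. The resulting subgradients of $u_1$ and $u_2$ contain opposite terms with a factor $1/\delta$, and these cancel in the sum. Thus we need no Leduc function, no sequence of auxiliary problems, no reduction to a strong minimum, and no estimate to bring the two variables together. Section 3 contains the usual application to Hamilton-Jacobi equations.

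Two earlier ideas are close to this one. The stability of the minimum under a slight separation of the variables is the "uniform minimum" property of [5] and [7]. Giving unequal weights to the factors of a product before applying a variational principle is a familiar device in metric regularity (see [13]). What we add is that such a rescaling makes the penalty unnecessary. We have not seen this proof of the sum rule elsewhere.

Let us fix the notation. Banach spaces are real, derivatives are Fréchet derivatives, and $B_r$ is the closed ball of radius $r$ about the origin. Products carry the maximum norm. A *bump* is a nonzero real function with bounded support. For $f:X\to\mathbb R\cup\{+\infty\}$ and $f(x)<+\infty$, the viscosity subdifferential is
$$D^-f(x)=\{\varphi'(x)\,;\ \varphi\in\mathcal C^1(X)\text{ and } f-\varphi\text{ has a local minimum at }x\}.$$
It is empty if $f(x)=+\infty$. For real valued $f$ we put $D^+f(x)=-D^-(-f)(x)$.

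Our tool is a weak local form of the principle of R. Deville, G. Godefroy and V. Zizler [14]. It is not new, and we prove it only so that nothing is left to a citation. The proof runs their bump step inside an iteration of the kind used by J. Borwein and D. Preiss [15]; see also [16].

**Theorem 1.1.** *Let $E$ be a Banach space with a $\mathcal C^1$ Lipschitz bump, and let $r,\eta>0$. There is $a>0$ with the following property. If $F:B_r\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous, $F(0)=0$ and $\inf F>-a$, then there is $g\in\mathcal C^1(E)$ such that:*

(a) *$F-g$ attains its minimum over $B_r$ at a point $z$ with $\|z\|<r$;*

(b) *$\|g\|_\infty<\eta$ and $\|g'\|_\infty<\eta$.*

**Proof.** Translate and scale the bump $b$ so that $b(0)=1$ and $b(w)=0$ for $\|w\|\ge1$. Let $L$ bound $|b|$ and $\|b'\|$. For $n\ge 0$ put $r_n=2^{-n-1}r$ and $a_n=4^{-n}a$, where $a$ is so small that $L\sum a_n<\eta$ and $L\sum a_n/r_n<\eta$.

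Start from $F_0=F$ and $z_0=0$. Given $F_n$, bounded below on $B_r$, and $z_n\in B_r$ with
$$F_n(z_n)<\inf F_n+a_n,\tag{1.1}$$
set
$$g_n(w)=a_n\,b\Big(\frac{w-z_n}{r_n}\Big),\qquad F_{n+1}=F_n-g_n .$$
Then $\inf F_{n+1}\le F_n(z_n)-a_n<\inf F_n$. So we can choose $z_{n+1}\in B_r$ satisfying both (1.1) at rank $n+1$ and $F_{n+1}(z_{n+1})<\inf F_n$. The latter inequality forces $g_n(z_{n+1})\ne0$, hence $\|z_{n+1}-z_n\|<r_n$.

Therefore $(z_n)$ converges to a point $z$ with $\|z\|<\sum r_n=r$. By the choice of $a$, the series $g=\sum g_n$ and its derived series converge uniformly, so $g$ is $\mathcal C^1$, and (b) holds. Finally, (1.1) gives, for every $w\in B_r$,
$$(F-g)(z_n)\le (F-g)(w)+a_n+2L\sum_{k\ge n}a_k .$$
Letting $n\to\infty$ and using lower semicontinuity, we obtain (a). $\square$

## 2. The viscosity subdifferential of the sum of two functions

We state the main theorem of [1] with the local hypothesis of Remark 2.3(2) of that paper. We also allow $u_1$ to take the value $+\infty$.

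**Theorem 2.1.** *Let $X$ be a Banach space with a $\mathcal C^1$ Lipschitz bump. Let $u_1:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous, let $u_2:X\to\mathbb R$ be uniformly continuous on a neighbourhood of $x_0$, and let $p\in D^-(u_1+u_2)(x_0)$. For every $\varepsilon>0$ there are $x_i\in X$ and $p_i\in D^-u_i(x_i)$, $i=1,2$, such that:*

(1) *$\|x_i-x_0\|<\varepsilon$ for $i=1,2$;*

(2) *$|u_i(x_i)-u_i(x_0)|<\varepsilon$ for $i=1,2$;*

(3) *$\|p_1+p_2-p\|<\varepsilon$.*

As in [1], the choice $u_1=u$, $u_2=-u$, $p=0$ gives a weak version of Preiss' differentiability theorem.

**Corollary 2.2.** *Let $X$ be as above and let $u:X\to\mathbb R$ be locally uniformly continuous. Given $x_0\in X$ and $\varepsilon>0$, there are points $x_1,x_2$ within $\varepsilon$ of $x_0$, and $p^-\in D^-u(x_1)$, $p^+\in D^+u(x_2)$, with $\|p^--p^+\|<\varepsilon$.*

Our change of variables also proves the constrained principle of [1] (Theorem 2.4 there). A bump suffices in place of the norm with locally uniformly rotund dual assumed in that paper. For further constrained principles, see R. Deville and M. Ivanov [17]. This result is not used in the proof of Theorem 2.1.

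**Theorem 2.3.** *Let $X$ be a Banach space with a $\mathcal C^1$ Lipschitz bump and let $\Delta$ be a closed linear subspace. Suppose that $u:X\to\mathbb R$ is uniformly continuous near $x_0\in\Delta$ and that $u|_\Delta$ has a local minimum at $x_0$. For every $\varepsilon>0$ there are $y\in X$ and $p\in D^-u(y)$ with*
$$\|y-x_0\|<\varepsilon,\qquad |u(y)-u(x_0)|<\varepsilon,\qquad \|p|_\Delta\|<\varepsilon .$$

**Proof of Theorem 2.1.** Take $\varphi\in\mathcal C^1(X)$ such that $\varphi'(x_0)=p$ and $u_1+u_2-\varphi$ has a local minimum at $x_0$. We may assume that $x_0=0$ and $u_1(0)=u_2(0)=\varphi(0)=0$. Put $\eta=\varepsilon/4$. Choose $0<r<\eta$ so that, on $B_{2r}$, the function $u_2$ is uniformly continuous and
$$u_1+u_2-\varphi\ge0,\qquad |u_2|<\eta,\qquad|\varphi|<\eta,\qquad\|\varphi'-p\|<\eta.\tag{2.1}$$

If $b$ is a $\mathcal C^1$ Lipschitz bump on $X$, then $b(x)b(h)$ is one on $X\times X$. Let $a$ be given by Theorem 1.1 for $X\times X$, $r$ and $\eta$. By uniform continuity, there is $0<\delta<1$ such that $|u_2(x+\delta h)-u_2(x)|\le a/2$ for all $x,h\in B_r$. The function
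$$F(x,h)=u_1(x)+u_2(x+\delta h)-\varphi(x),\qquad (x,h)\in B_r\times B_r,$$
is lower semicontinuous and vanishes at the origin. By (2.1), it satisfies $F\ge-a/2$. Let $g$ and $z=(x_1,h_1)$ be given by Theorem 1.1, and write
$$x_2=x_1+\delta h_1,\qquad g'(z)=(q_1,q_2)\in X^*\times X^*.$$

Since $z$ is interior to the ball, the substitution $y=x+\delta h$ shows that
$$(x,y)\longmapsto u_1(x)+u_2(y)-\varphi(x)-g\Big(x,\frac{y-x}{\delta}\Big)$$
has a finite local minimum at $(x_1,x_2)$. Freezing each variable in turn gives
$$p_1:=\varphi'(x_1)+q_1-\frac{q_2}{\delta}\in D^-u_1(x_1),\qquad p_2:=\frac{q_2}{\delta}\in D^-u_2(x_2).$$
Hence $\|p_1+p_2-p\|\le\|\varphi'(x_1)-p\|+\|q_1\|<2\eta$, which proves (3).

Both points lie in $B_{2r}$. This gives (1), and also (2) for $i=2$. Lastly, comparing $z$ with the origin gives $F(z)\le g(z)-g(0)<2\eta$, so by (2.1)
$$-2\eta<\varphi(x_1)-u_2(x_1)\le u_1(x_1)=F(z)-u_2(x_2)+\varphi(x_1)<4\eta .$$
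This is (2) for $i=1$. $\square$

**Proof of Theorem 2.3.** Assume that $x_0=0$ and $u(0)=0$. Choose $0<r<\varepsilon/2$ so that $u\ge0$ on $\Delta\cap B_r$, and so that $u$ is uniformly continuous with $|u|<\varepsilon$ on $B_{2r}$. If the bump $b$ on $X$ is normalized by $b(0)=1$, then $b(x)b(h)$ is a bump on $\Delta\times X$.

For small $\delta\in(0,1)$, Theorem 1.1 applies on this space, with $\eta=\varepsilon$, to $F(x,h)=u(x+\delta h)$. It gives $g$ and $z=(x_1,h_1)$. Put $y=x_1+\delta h_1\in B_{2r}$ and $g'(z)=(q_1,q_2)\in\Delta^*\times X^*$. Freezing $x=x_1$ shows that $p:=q_2/\delta\in D^-u(y)$.

For $v\in\Delta$, the function $F$ is constant in the direction $(v,-v/\delta)$, so $g'(z)$ vanishes on that vector. Thus $p|_\Delta=q_1$, which has norm less than $\varepsilon$. $\square$

**Remark 2.4.** (1) The argument works because $a$ does not depend on $F$, so $\delta$ can be chosen after $a$.

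(2) The factor $\delta$ also cancels in the product of $\|p_2\|$ and $\|x_1-x_2\|$. The points and subgradients constructed for Theorem 2.1 therefore satisfy
$$\|p_2\|\,\|x_1-x_2\|=\|q_2\|\,\|h_1\|<\eta r<\varepsilon^2.\tag{2.2}$$
Refinements of the sum rule by estimates of this kind are due to Borwein and Zhu [5].

## 3. Application to Hamilton-Jacobi equations

Consider the equation
$$u+H(x,Du)=0.\tag{3.1}$$
We assume that $H:X\times X^*\to\mathbb R$ satisfies
$$|H(x,p)-H(y,q)|\le\omega\big(\|p-q\|+(1+\|p\|)\|x-y\|\big)\tag{3.2}$$
for a nondecreasing function $\omega$ with $\omega(t)\to0$ as $t\to0$. This includes the uniformly continuous Hamiltonians treated in [1].

**Definition 3.1.** A *viscosity subsolution* of (3.1) is an upper semicontinuous function $u:X\to\mathbb R$ with $u(x)+H(x,p)\le0$ whenever $p\in D^+u(x)$. A *viscosity supersolution* is a lower semicontinuous function $v:X\to\mathbb R$ with $v(x)+H(x,p)\ge0$ whenever $p\in D^-v(x)$.

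Comparison in infinite dimensions under conditions like (3.2) goes back to M. G. Crandall and P.-L. Lions [18]; see also [5] and [14]. The deduction below is that of [1], supplemented by (2.2).

**Proposition 3.2.** *Suppose that the Banach space $X$ has a $\mathcal C^1$ Lipschitz bump and that $H$ satisfies (3.2). If $u$ is a bounded, locally uniformly continuous viscosity subsolution of (3.1) and $v$ is a bounded viscosity supersolution, then $u\le v$.*

**Proof.** Put $w=v-u$ and $m=\inf w$, and fix $\varepsilon>0$. Take $a$ from Theorem 1.1 with $r=\eta=\varepsilon$, and choose $y$ with $w(y)<m+\min(a,\varepsilon)$. Applied to $w(y+\cdot)-w(y)$, that theorem gives $x_0$ and $p\in D^-w(x_0)$ with $\|p\|<\varepsilon$ and $w(x_0)<m+3\varepsilon$.

Now use Theorem 2.1 with $u_1=v$ and $u_2=-u$. We obtain $p_1\in D^-v(x_1)$ and $-p_2\in D^+u(x_2)$ satisfying $\|p_1+p_2\|<2\varepsilon$, $\|x_1-x_2\|<2\varepsilon$ and (2.2). By conclusion (2) of that theorem, Definition 3.1 and (3.2),
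$$m+5\varepsilon>v(x_1)-u(x_2)\ge H(x_2,-p_2)-H(x_1,p_1)\ge-\omega(4\varepsilon+\varepsilon^2).$$
Since $\varepsilon$ is arbitrary, $m\ge0$. $\square$
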